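# THE EXACT WORST-CASE PRICE OF THE ORACLE PROPERTY FOR IMPULSE RESPONSES IN VECTOR AUTOREGRESSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the oracle property is an advantage over unrestricted least squares in stationary vector autoregressions of fixed dimension with i.i.d. errors. Given a positive definite error covariance matrix Σ, the adaptive Lasso inflates the asymptotic variance of a smooth function of the coefficients by at most $K=(\kappa+1)^2/(4\kappa)$. Here κ is the smallest condition number of Σ over all rescalings of the variables. The constant is exact. For every Σ, every response variable and every impulse, a single impulse response comes arbitrarily close to it for suitable coefficients, lag order and horizon. The same holds, with blockwise rescalings, for the adaptive group Lasso whose groups collect the coefficients of one regressor in a block of equations.

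For iterated forecasts of one variable, at any horizon of at least two, the adaptive Lasso's worst-case inflation of the asymptotic estimation risk lies between $4K/\pi^2$ and $K$.

*Key words:* Vector autoregression, adaptive Lasso, group Lasso, oracle property, impulse response, Kantorovich inequality.

*JEL classifications:* C13, C32, C53.

## 1. Introduction

Vector autoregressions use up parameters quickly, and penalized least squares has become a standard way of deciding which ones to keep. Its usual justification is the oracle property of Fan and Li (2001): in large samples the estimator behaves like least squares fitted with knowledge of the true zeros. Zou (2006) proved this for the adaptive Lasso, and Wang and Leng (2008) for the adaptive group Lasso. Callot and Kock (2013) proved it for both estimators in the stationary model

$$y_t=\sum_{l=1}^pB_ly_{t-l}+e_t, \tag{1}$$

and Kock and Callot (2015) studied the adaptive Lasso in growing dimension. Callot and Kock (2013) propose the fitted model for impulse response analysis. They also read their result on groups as a one-way bet, in which finding an inactive group improves on least squares and finding none costs nothing.

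The oracle in these theorems fits every equation separately on its own relevant regressors. We ask whether this oracle is better than no oracle at all, and how much worse it can be. It lowers, or leaves unchanged, the variance of every single coefficient. An impulse response, however, combines several equations. When all equations have the same regressors, their estimation errors can cancel in this combination. Deleting different irrelevant regressors from different equations can destroy the cancellation.

We determine the largest possible damage for each error covariance matrix Σ. It is the Kantorovich constant of the optimally rescaled Σ. The main step is to show that one impulse response of one stable VAR approaches this value. This is not a matter of choosing a bad design matrix. In a VAR the coefficients determine the covariance matrix of the regressors, the set of zeros and the gradient of the impulse response all at once.

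It has been known since Zellner (1962) that equationwise least squares is generally less efficient than generalized least squares (GLS) when the regressors differ across equations. See Qian (2008) for conditions under which nothing is lost, and Lütkepohl (2005, Chapter 5) for restricted VARs. Davis et al. (2016) show by simulation that the choice of loss function matters for the Lasso in a VAR. Kurata and Kariya (1996) bound the covariance matrix of feasible GLS in seemingly unrelated regressions.

The closest quantitative result that we know of is the classical bound on the inefficiency of least squares (Watson, 1955; Bloomfield and Watson, 1975). Applied here, it gives the Kantorovich constant of Σ or, after standardization, of the correlation matrix. That bound can be too large by an unbounded factor, since standardization can be far from the optimal scaling (Jambulapati et al., 2020). We are not aware of an earlier exact bound for a given Σ, or of a sharp one for impulse responses.

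Our matrix arguments draw on known ideas. Optimal scaling and its comparison with sign matrices go back to Bauer (1963), and optimality conditions were given by Shapiro (1982). Lemma 1 is an explicit finite-dimensional relative of the similarity theorem of Paulsen (1984). Theorem 3 uses Gaussian rounding as in Nesterov (1998), and its quadratic example is in the spirit of Pisier (1999).

Section 2 sets up the model. Sections 3 and 4 treat the adaptive Lasso and the adaptive group Lasso, and Section 5 treats forecasting. Section 6 concludes, and the appendix contains the proofs.

## 2. Model and notation

In (1), $y_t$ is $N\times1$ with $N\ge2$. Put $Z_t=(y_{t-1}',\dots,y_{t-p}')'$ and $C=\mathrm E Z_tZ_t'$. Let $\beta_k$ hold the coefficients of equation $k$, and let $\beta=(\beta_1',\dots,\beta_N')'$. The moving average coefficients are given by $\sum_{s\ge0}\Phi_sz^s=(I-\sum_lB_lz^l)^{-1}$, with $\Phi_s=0$ for $s<0$. We write $\iota_k$ for the $k$th unit vector. The response of variable $i$ at horizon $h$ to the impulse $v\in\mathbb R^N$ is $\iota_i'\Phi_hv$.

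Given a partition of the coefficients into groups $G_j$, the adaptive group Lasso minimizes

$$\sum_{t=1}^T\Big\|y_t-\sum_lB_ly_{t-l}\Big\|^2+\lambda_T\sum_j\|\hat\beta^{\,ls}_{G_j}\|^{-\gamma}\|\beta_{G_j}\|,$$

where $\hat\beta^{\,ls}$ is the unrestricted least squares estimator. Singleton groups give the adaptive Lasso. Let $\mathcal G$ be the union of the groups that contain a nonzero true coefficient. Let $A_k$ be the set of regressors that $\mathcal G$ retains in equation $k$. We call $(A_1,\dots,A_N)$ the *pattern*.

**Assumptions**

1. The $e_t$ are i.i.d. with mean zero, finite fourth moments and positive definite covariance matrix $\Sigma=(\sigma_{kl})$.
2. The VAR is stable: $\det(I-\sum_lB_lz^l)\ne0$ for $|z|\le1$.
3. $N$, $p$ and β are fixed as $T\to\infty$, while $\gamma>0$, $\lambda_T/\sqrt T\to0$ and $\lambda_TT^{(\gamma-1)/2}\to\infty$.

Assumptions 1 and 2 make $C$ positive definite. By Theorems 1 and 2 of Callot and Kock (2013), the estimates outside $\mathcal G$ are zero with probability tending to one. Those in $\mathcal G$ are $\sqrt T$-asymptotically normal around the truth, with covariance matrix

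$$\Omega_{\mathcal G}=[(I\otimes C)_{\mathcal G}]^{-1}(\Sigma\otimes C)_{\mathcal G}[(I\otimes C)_{\mathcal G}]^{-1}.$$

Consider a smooth scalar function of β with gradient $g=(g_1',\dots,g_N')'$ at the truth. Its asymptotic variances under the oracle efficient estimator and under least squares are

$$V_{or}(g)=g_{\mathcal G}'\Omega_{\mathcal G}\,g_{\mathcal G},\qquad V_{ls}(g)=g'(\Sigma\otimes C^{-1})g. \tag{2}$$

Our results therefore also apply to any other estimator with the same oracle limit.

### 2.1. Further notation

We write $\preceq$ for the positive semidefinite order. For a partition $\mathcal I=\{I_1,\dots,I_n\}$ of the *equations* into blocks, define

$$\kappa_{\mathcal I}=\min\{c:\ D\preceq\Sigma\preceq cD\text{ for some }\mathcal I\text{-block diagonal }D\},\qquad K_{\mathcal I}=\frac{(\kappa_{\mathcal I}+1)^2}{4\kappa_{\mathcal I}}.$$

The minimum is attained by compactness. When the blocks are single equations we write κ and $K$. Then κ is the optimally scaled condition number of Σ, which can be computed by a semidefinite program (Qu et al., 2022).

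## 3. The adaptive Lasso

**Theorem 1.** *Consider the adaptive Lasso under Assumptions 1–3.*

1. *$V_{or}(g)\le V_{ls}(g)$ holds for all $g$ if and only if $\sigma_{kl}=0$ whenever $A_k\ne A_l$.*
2. *$V_{or}(g)\le K\,V_{ls}(g)$ for all $g$.*
3. *Fix any positive definite Σ, any $i$, any $v\ne0$ and any $\varepsilon\in(0,1)$. There are a stable VAR($p$) with error covariance matrix Σ and a horizon $h\le p$ such that the gradient $g$ of $\iota_i'\Phi_hv$ satisfies*
$$V_{or}(g)>(K-\varepsilon)V_{ls}(g)>0 .$$

Part 1 shows that harm is the rule. As soon as two equations with correlated errors have different active sets, some linear combination of the coefficients is better estimated by ignoring the zeros.

Parts 2 and 3 give the exact worst case. It is the same for impulse responses as for arbitrary smooth functions, and the same for every response variable and every impulse. The strict inequality in part 3 holds on an open set of coefficient values with the given pattern.

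The constant can grow linearly with the size of the system. Suppose that all errors have unit variance and common correlation $r\in(0,1)$. Averaging $D$ over permutations shows that a scalar $D$ is optimal. Hence $\kappa=1+Nr/(1-r)$ and $K>Nr/(4(1-r))$. With $N=131$, the dimension used by Callot and Kock (2013), an illustrative $r=0.2$ gives $K\approx8.9$.

The effect is already visible in a bivariate VAR(1). Let the errors have unit variances and correlation $r\neq0$, let $0<a<1$, and let

$$y_{t,1}=a\,y_{t-1,1}-ra\,y_{t-1,2}+e_{t,1},\qquad y_{t,2}=e_{t,2}.$$

The response $(\Phi_2)_{12}$ has $g_1=a(-r,1)'$ and $g_2=a(0,-r)'$. With $\delta=(1-a^2)/(1-r^2)$ we have $u'C^{-1}u=u_2^2+\delta(u_1-ru_2)^2$, so

$$\frac{V_{or}}{V_{ls}}=\frac{1+4r^2\delta}{1-r^2+r^2(4-3r^2)\delta}.$$

This equals 2.21 at $a=0.9$ and $r=0.8$, and it tends to $K=1/(1-r^2)$ as $a\to1$. Here, correctly learning that the second variable is white noise more than doubles the variance of the estimated response.

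Parts 2 and 3 extend to orthogonalized responses. Let $v\ne0$ be a smooth function of Σ, estimated from the residuals. On the event of correct selection, the first order conditions put the penalized estimator within $O_p(\lambda_T/T)=o_p(T^{-1/2})$ of restricted least squares. Since $\mathrm EZ_t=0$, the scores $e_t\otimes Z_t$ are uncorrelated with $e_te_t'-\Sigma$. Estimating $v$ therefore adds the same nonnegative quadratic form in $\Phi_h'\iota_i$ to both variances, which preserves part 2. The models constructed for part 3 are arbitrarily small perturbations of models with $\Phi_h=0$, so part 3 is preserved too.

## 4. Adaptive group Lasso

Grouping across equations forces those equations to share their regressors. We say that a grouping *respects* $\mathcal I$ if, for every block and every regressor, the coefficients of that regressor in that block lie in a single group. The *$\mathcal I$-grouping* is the finest such grouping, with one group for each pair of a block and a regressor. Every grouping respects the partition into single equations.

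**Theorem 2.** *Consider the adaptive group Lasso under Assumptions 1–3.*

1. *Part 1 of Theorem 1 holds for every grouping.*
2. *If the grouping respects $\mathcal I$, then $V_{or}(g)\le K_{\mathcal I}V_{ls}(g)$ for all $g$.*
3. *For the $\mathcal I$-grouping, part 3 of Theorem 1 holds with $K_{\mathcal I}$ in place of $K$.*

Part 1 identifies the groupings for which the bet really is one-way. *A grouping has $V_{or}\le V_{ls}$ for all stable β and all Σ if and only if it respects the partition with a single block.* Sufficiency holds because all $A_k$ then coincide. For necessity, suppose that a group contains some regressor in equation $k$ but not in equation $l$. Give that group small nonzero coefficients, set all others to zero, and take $\sigma_{kl}\ne0$. Thus grouping whole lag matrices is safe, whereas grouping within equations is not.

We next compare $K_{\mathcal I}$ with a more familiar quantity. Suppose $n\ge2$. For a nonempty proper union of blocks $S$, let $\rho_S$ be the largest canonical correlation between $e_{t,S}$ and $e_{t,S^c}$. Put

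$$K^0_{\mathcal I}=\max_S\frac1{1-\rho_S^2},$$

and write $K^0$ when the blocks are single equations.

**Theorem 3.** *Let Σ be positive definite and $n\ge2$.*

1. *$K^0\le K\le\frac{\pi^2}4K^0$. No smaller constant than $\pi^2/4$ is valid for all $N$ and Σ.*
2. *$K^0_{\mathcal I}\le K_{\mathcal I}\le(2K^0_{\mathcal I}-1)^2$. There is a sequence of pairs $(\Sigma,\mathcal I)$ along which $K^0_{\mathcal I}\to\infty$ and $K_{\mathcal I}\ge(K_{\mathcal I}^0)^2/1024$.*

For the adaptive Lasso, one canonical correlation thus determines the price up to a factor below 2.5. With blocks, the price can be of the order of the square of what that correlation suggests.

### 4.1. Some limitations

The results concern pointwise asymptotics in fixed dimension. The extremal models use long lags and contain both very large and very small coefficients. We do not claim that $K$ can be approached with $p$ and $h$ fixed in advance, or that it is approached in any particular data set. For groupings coarser than the $\mathcal I$-grouping, we claim only parts 1 and 2 of Theorem 2.

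The loss can be avoided by refitting the selected model with feasible GLS. The limit covariance matrix is then $[(\Sigma^{-1}\otimes C)_{\mathcal G}]^{-1}$ (Lütkepohl, 2005, Section 5.2). By the Schur complement formula, the resulting variance is

$$V_{gls}(g)=\min\{V_{ls}(\tilde g):\tilde g_{\mathcal G}=g_{\mathcal G}\}\le V_{ls}(g).$$

Since $V_{or}(g)$ depends only on $g_{\mathcal G}$, Theorem 2 also shows that $K_{\mathcal I}$ is the exact worst case of $V_{or}/V_{gls}$ for the $\mathcal I$-grouping.

## 5. Forecasting

Let $F$ be the companion matrix of (1). The iterated $h$-step forecast of variable $i$ from the state $z$ is the $i$th coordinate of $F^hz$. Let $g(z)$ be its gradient with respect to β. For a random state $\bar Z$ with mean zero and covariance matrix $C$, define

$$R_{or}=\mathrm E\,V_{or}(g(\bar Z)),\qquad R_{ls}=\mathrm E\,V_{ls}(g(\bar Z)).$$

These are the conventional coefficients of $1/T$ in the mean square forecast error when the forecast origin is independent of the estimation sample (Lütkepohl, 2005, Section 3.5).

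The unrestricted direct forecast regresses $y_{t+h-1,i}$ on $Z_t$. Its corresponding risk is $R_{dir}=\operatorname{tr}(C^{-1}\Gamma)$, where Γ is the long run covariance matrix of $Z_t$ times the regression error.

**Theorem 4.** *Let Assumptions 1–3 hold.*

1. *If the grouping respects $\mathcal I$, then $R_{or}\le K_{\mathcal I}R_{ls}$ for all $h$, and $R_{or}\le R_{ls}$ for $h=1$.*
2. *Use the $\mathcal I$-grouping with $n\ge2$. For every positive definite Σ, every $i$, every $h\ge2$ and every $\varepsilon\in(0,1)$, there is a stable VAR with error covariance matrix Σ for which*
$$R_{or}>(K^0_{\mathcal I}-\varepsilon)\max(R_{ls},R_{dir}).$$

For the adaptive Lasso and $h\ge2$, Theorems 3 and 4 place the supremum of $R_{or}/R_{ls}$ in $[4K/\pi^2,K]$. We do not determine its exact value. The models used in part 2 differ across equations only in lag length.

Part 2 also shows that an iterated forecast from a correctly selected model can lose to a direct forecast that uses no selection. Direct forecasts of a single variable are themselves immune to the problem. Restricting the direct regression to a set $A$ that contains its true support gives the risk $\operatorname{tr}(C_A^{-1}\Gamma_A)$. This is at most $R_{dir}$, because $C_A^{-1}$ padded with zeros is dominated by $C^{-1}$. It is an argument for the direct forecasts used by Callot and Kock (2013).

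## 6. Conclusion

In a stationary VAR of fixed dimension, the oracle property guarantees equationwise least squares on the true model, and this can be worse than least squares on the full model. For impulse responses estimated by the adaptive Lasso, the worst case over coefficients, lag orders and horizons is exactly the Kantorovich constant of the optimally scaled error covariance matrix. For iterated forecasts at least two steps ahead, it is within a factor $\pi^2/4$ of that constant. Groups that span all equations remove the loss, and so does a GLS refit. The exact constant for forecasts, and the worst case at a given lag order, remain open.

## 7. Proofs (appendix)

Theorem 1 is the case of Theorem 2 in which the blocks and the groups are singletons. Below, κ, $K$ and $K^0$ refer to a general partition $\mathcal I$, and $D$ attains the minimum that defines κ.

### 7.1. Preliminaries

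Let $H\subset L^2$ be the span of the coordinates of $Z_t$. Let $P_k$ be the orthogonal projection onto the span of the regressors in $A_k$. For a vector $x$ of $N$ square integrable random variables, put

$$Q(x)=\mathrm E\,x'\Sigma x,\qquad Px=(P_1x_1,\dots,P_Nx_N)'.$$

The equation $\mathrm E\,x_kZ_t=g_k$ defines a bijection between gradients $g$ and elements $x\in H^N$. Explicitly, $x_k=g_k'C^{-1}Z_t$ and $P_kx_k=g_{k,A_k}'C_{A_k}^{-1}Z_{t,A_k}$. Hence (2) reads

$$V_{ls}(g)=Q(x),\qquad V_{or}(g)=Q(Px). \tag{3}$$

For an impulse response, we may rescale $v$ so that $v'\Sigma^{-1}v=1$. Then $\eta_t=v'\Sigma^{-1}e_t$ is white noise with unit variance, and $\mathrm E\,y_{t+s}\eta_t=\Phi_sv$ for every integer $s$. Differentiating $(I-\sum_lB_lz^l)^{-1}$ gives

$$\frac{\partial\,\iota_i'\Phi_hv}{\partial(B_l)_{km}}=\sum_{s=0}^{h-1}(\Phi_s)_{ik}(\Phi_{h-l-s}v)_m=\mathrm E\,y_{t-l,m}\,\xi_k,\qquad \xi_k=\sum_{s=0}^{h-1}(\Phi_s)_{ik}\,\eta_{t-h+s}. \tag{4}$$

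So $x_k$ is the projection of $\xi_k$ onto $H$. The same projection acts on every coordinate, so it cannot increase $Q$. Therefore

$$V_{or}=Q(P\xi),\qquad V_{ls}\le Q(\xi). \tag{5}$$

In the lower bounds we prescribe a pattern that is constant on blocks and contains the support of β, but may be larger. This is enough for the following reason. For fixed $p$, $h$ and pattern, all our variances and risks are continuous in β, and stability is an open condition. A strict inequality between them thus survives when the zero coefficients inside the pattern are replaced by sufficiently small nonzero numbers. The prescribed pattern is then the true one. We call this step *filling*.

We also use two elementary consequences of the definition of $\rho_S$. Let $J_S$ be diagonal, with entries $1$ on $S$ and $-1$ elsewhere. Then

$$\sup_{a\ne0}\frac{a_S'\Sigma_{SS}a_S}{a'\Sigma a}=\frac1{1-\rho_S^2},\qquad \sup_{a\ne0}\frac{a'J_S\Sigma J_Sa}{a'\Sigma a}=\frac{1+\rho_S}{1-\rho_S}. \tag{6}$$

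### 7.2. Proof of Theorem 2, parts 1 and 2

Give $H^N$ the inner product $\langle x,\tilde x\rangle=\mathrm E\,x'\Sigma\tilde x$. The idempotent $P$ is a contraction if and only if it is self-adjoint. Now

$$\langle Px,\tilde x\rangle-\langle x,P\tilde x\rangle=\sum_{k,l}\sigma_{kl}\,\mathrm E\big[\tilde x_l\,(P_k-P_l)x_k\big].$$

So $P$ is self-adjoint if and only if $\sigma_{kl}(P_k-P_l)=0$ for all $k,l$. As $C$ is nonsingular, $P_k=P_l$ is equivalent to $A_k=A_l$. Part 1 follows from (3).

For part 2, $P_k$ is constant on blocks, so the reflection $2P-I$ preserves $\mathrm E\,x'Dx$. Hence $Q((2P-I)x)\le\kappa Q(x)$ for every $x$. Fix $x$, put $u=Px$ and $w=x-u$, and apply this inequality to $u+sw$. We obtain

$$(\kappa-1)\big(Q(u)+s^2Q(w)\big)+2s(\kappa+1)\langle u,w\rangle\ge0\quad\text{for all real }s.$$

Thus $|\langle u,w\rangle|\le\tau\sqrt{Q(u)Q(w)}$, where $\tau=(\kappa-1)/(\kappa+1)$. Completing the square gives $Q(x)\ge(1-\tau^2)Q(u)=Q(Px)/K$. ∎

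### 7.3. Three lemmas

The first lemma finds a worst configuration of subspaces, ignoring the time series structure. For a matrix $X$ with $N$ rows, $X_b$ denotes its rows in block $I_b$.

**Lemma 1.** *There are nonzero $N\times N$ matrices $U$ and $W$ with*

$$\Sigma U=DU,\qquad\Sigma W=\kappa DW,\qquad U_bU_b'=W_bW_b'\quad(b=1,\dots,n). \tag{7}$$

*Put $Y=(U,W)$ and $X=\frac2{\kappa+1}(\kappa U,W)$. Then projecting the rows of $X_b$ orthogonally onto the row space of $Y_b$ gives $Y_b$, and $\operatorname{tr}Y'\Sigma Y=K\operatorname{tr}X'\Sigma X>0$.*

*Proof.* Consider pairs of positive semidefinite matrices $M_-$ and $M_+$ whose traces sum to one and whose ranges lie in $\ker(\Sigma-D)$ and $\ker(\kappa D-\Sigma)$, respectively. The block diagonal parts of $M_+-M_-$ form a compact convex set.

Suppose that this set does not contain zero. By separation, there is a symmetric block diagonal Ξ that is negative definite on $\ker(\Sigma-D)$ and positive definite on $\ker(\kappa D-\Sigma)$. (If both kernels are trivial, take $\Xi=0$.) A positive semidefinite matrix becomes positive definite on adding a small positive multiple of a symmetric matrix that is positive definite on its kernel. Hence

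$$D+s\Xi\prec\Sigma\prec\kappa(D+s\Xi)$$

for small $s>0$, which contradicts the minimality of κ. So some pair has equal diagonal blocks, and the factorizations $M_-=UU'$ and $M_+=WW'$ give (7).

Next, $X-Y=\frac{\kappa-1}{\kappa+1}(U,-W)$, so $(X_b-Y_b)Y_b'=0$ by (7). This is the statement about projections. Finally, put $\omega=\operatorname{tr}U'DU=\operatorname{tr}W'DW>0$. Then $\operatorname{tr}Y'\Sigma Y=(\kappa+1)\omega$ and $\operatorname{tr}X'\Sigma X=4\kappa\omega/(\kappa+1)$. ∎

The second lemma reproduces this configuration with leads and lags of a single scalar series. Here $L$ is the lag operator.

**Lemma 2.** *Let $\varepsilon\in(0,1)$. There are a real polynomial $c\ne0$ with $c(0)=0$, positive integers $d_1,\dots,d_N$, and finite sets $\Lambda_1,\dots,\Lambda_n$ of positive integers with the following property. Put $w_s=c(L)\eta_s$ and $\chi_k=w_{d_k}+w_{-d_k}$. For $k\in I_b$, let $\bar P_k$ project onto $\operatorname{span}\{w_s,w_{-s}:s\in\Lambda_b\}$. Then*

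$$Q(\bar P\chi)>(K-\varepsilon)Q(\chi).$$

*Proof.* Consider the finite family in $\mathbb R^{2N}$ that consists of the rows of $X$ and a basis of the row space of each $Y_b$. Lemma 1 gives $\operatorname{tr}Y'\Sigma Y>(K-\varepsilon)\operatorname{tr}X'\Sigma X$. Both sides are functions of the Gram matrix of the family. They are continuous as long as each basis remains linearly independent. The inequality therefore holds, with the corresponding projections, for any family in any Hilbert space whose Gram matrix is close enough to this one, or is a positive multiple of such a matrix. Scale the family so that it lies in $[-1,1]^{2N}$.

Choose $\theta_1,\dots,\theta_{2N}\in(0,\pi)$ such that these numbers and π are linearly independent over $\mathbb Q$. By Kronecker's theorem, the vectors

$$\phi(s)=(\cos s\theta_j)_{j\le2N},\qquad s=1,2,\dots,$$

are dense in $[-1,1]^{2N}$. Choose $d_k$ so that $\phi(d_k)$ approximates row $k$ of $X$. Choose $\Lambda_b$ so that the vectors $\phi(s)$, $s\in\Lambda_b$, approximate the $b$th basis. If the approximations are close enough, the inequality holds for this family.

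Now take

$$c(z)=(Nq)^{-1/2}\sum_{a=1}^q\sum_{j=1}^{2N}\cos(a\theta_j)\,z^a .$$

As $q\to\infty$, the autocovariance of $w$ at each fixed lag $s$ tends to $(2N)^{-1}\sum_j\cos s\theta_j$. Hence

$$\mathrm E(w_s+w_{-s})(w_{s'}+w_{-s'})\longrightarrow\frac2N\,\phi(s)'\phi(s').$$

For large $q$, the inequality therefore holds when $\chi_k$ is projected onto $\operatorname{span}\{w_s+w_{-s}:s\in\Lambda_b\}$. In a stationary real scalar series, every difference $w_s-w_{-s}$ is orthogonal to every sum $w_{s'}+w_{-s'}$. Adding the differences to the span does not change the projection, which thus equals $\bar P_k\chi_k$. ∎

The third lemma shows that two rows of the moving average polynomial of a stable VAR can be prescribed almost freely.

**Lemma 3.** *Let $N\ge3$, and let $i,m,o$ be distinct indices. Let $\Psi_i(z)$ and $\Psi_m(z)$ be real polynomial row vectors with $\Psi_i(0)=\iota_i'$ and $\Psi_m(0)=\iota_m'$. There are $\varepsilon_1,\varepsilon_2\in[0,1]$ and a real polynomial matrix $\Phi(z)$ with $\Phi(0)=I$ and $\det\Phi\equiv1$, whose rows $i$ and $m$ are $\Psi_i+\varepsilon_1z\iota_m'$ and $\Psi_m+\varepsilon_2z\iota_o'$.*

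*Proof.* The polynomial $\Psi_{ii}$ has finitely many complex roots, all nonzero. For all but finitely many $\varepsilon_1$, the polynomial $\Psi_{im}+\varepsilon_1z$ vanishes at none of them. Fix such an $\varepsilon_1$.

Consider the $2\times N$ matrix formed by the two perturbed rows. Its minor on the columns $i,m$ does not involve $\varepsilon_2$ and equals one at $z=0$. So this minor has finitely many roots, all nonzero. At each of them, the entries $(i,i)$ and $(i,m)$ are not both zero. Hence at least one of the minors on the columns $i,o$ and $m,o$ is a nonconstant affine function of $\varepsilon_2$ at that root. For all but finitely many $\varepsilon_2$, the $2\times2$ minors therefore have no common complex root.

By the Smith normal form over $\mathbb R[z]$, the two rows are then rows $i$ and $m$ of a real polynomial matrix $\tilde\Phi$ with constant nonzero determinant. Rows $i$ and $m$ of $\tilde\Phi(0)$ are $\iota_i'$ and $\iota_m'$, and so the same is true of its inverse. Take $\Phi=\tilde\Phi(0)^{-1}\tilde\Phi$. ∎

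### 7.4. Proof of Theorem 2, part 3

*The case $N\ge3$.* Take $c$, $d_k$ and $\Lambda_b$ from Lemma 2. Let the integer ν exceed $\deg c$ plus the largest of the $d_k$ and the elements of the $\Lambda_b$. Then

$$w_{\nu+d_k}+w_{\nu-d_k}=\sum_{s\ge1}r_{k,s}\,\eta_s$$

is a finite sum over positive dates. Put $r_k(z)=\sum_sr_{k,s}z^s$. Pick $m\ne i$ and a large number $M$, and apply Lemma 3 to

$$\Psi_i(z)=\iota_i'+M\big(r_1(z),\dots,r_N(z)\big),\qquad\Psi_m(z)=\iota_m'+M\,c(z)\,v'\Sigma^{-1}.$$

The inverse of the resulting $\Phi(z)$ is a polynomial matrix with determinant one and value $I$ at zero. So $y_t=\Phi(L)e_t$ is a stable VAR with error covariance matrix Σ. Let $q$ bound the degrees of Φ and $\Phi^{-1}$. Choose $h=p>3q+2\nu$, and put $t_0=t-h+\nu$. By (4) and the choice of the two rows,

$$\xi_k=M(w_{t_0+d_k}+w_{t_0-d_k})+O(1),\qquad y_{s,m}=Mw_s+O(1). \tag{8}$$

The remainders are bounded in $L^2$, uniformly in $M$ and $h$.

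For $k\in I_b$, let $A_k$ consist of the following regressors:

- the *near* regressors, namely all variables at lags $1,\dots,q$;
- the *far* regressors $y_{t_0+s,m}$ and $y_{t_0-s,m}$ for $s\in\Lambda_b$.

The lags of the far regressors lie between $3q$ and $p$. The pattern is constant on blocks and contains the support of β.

The near regressors are linear in $e_{t-1},\dots,e_{t-2q}$. The far regressors and $\xi_k$ involve only errors dated before $t-2q$. Hence $P_k\xi_k$ is exactly the projection of $\xi_k$ onto the far regressors.

By (8) and stationarity, the Gram matrix of the $\xi_k$ and the far regressors, divided by $M^2$, converges as $M\to\infty$ to that of the $\chi_k$ and the $w_{\pm s}$. Values of $w$ at distinct dates are linearly independent, because $c\neq0$. It follows that

$$M^{-2}\big[Q(P\xi)-(K-\varepsilon)Q(\xi)\big]\longrightarrow Q(\bar P\chi)-(K-\varepsilon)Q(\chi)>0 .$$

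For large $M$, (5) gives $V_{or}>(K-\varepsilon)V_{ls}$. In particular $g\ne0$, so $V_{ls}>0$. Filling completes this case.

*The case $N=2$.* With one block we have $K=1$, and any stable VAR(1) without zero coefficients will do, with $h=1$. With two blocks, taking a multiple of the diagonal of Σ in the definition of κ shows that $K\le K^0$. It is therefore enough to approach $K^0$. We use the following model, which is defined for every $N\ge2$.

Let $S$ attain the maximum in $K^0$. By (6) and continuity, there is a vector $a$, not proportional to $\iota_i$, with

$$a_S'\Sigma_{SS}a_S>(K^0-\varepsilon)\,a'\Sigma a. \tag{9}$$

Choose $u$ with $u_i=1$ and $a'u=0$, and set

$$B_1=Mua',\qquad B_2=\dots=B_p=0. \tag{10}$$

Then $B_1^2=0$, so the model is stable and $\Phi_s=0$ for $s\ge2$. Row $i$ of $\Phi_1$ is $Ma'$. Let the equations in $S$ retain all $p$ lags, and let the others retain only the first lag.

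Take $h=4$ and $p=5$. By (4),

$$\xi_k=1_{\{k=i\}}\eta_{t-4}+Ma_k\eta_{t-3}.$$

This lies in $H$, since $e_s=y_s-B_1y_{s-1}$. It is orthogonal to $y_{t-1}=e_{t-1}+B_1e_{t-2}$. So $P_k\xi_k=1_{\{k\in S\}}\xi_k$, and $V_{or}/V_{ls}\to a_S'\Sigma_{SS}a_S/a'\Sigma a$ as $M\to\infty$. Now use (9) and fill. ∎

### 7.5. Proof of Theorem 3

Let $f(x)=(x+1)^2/(4x)$. On $[1,\infty)$, the function $f$ increases, $f(x)/x$ decreases, and $f(x^2)=(2f(x)-1)^2$. Let $J$ range over the diagonal sign matrices that are constant on blocks. By (6),

$$K^0=f(\kappa_0),\qquad\text{where }\kappa_0=\max_J\|\Sigma^{1/2}J\Sigma^{-1/2}\|^2.$$

*The inequalities.* From $J\Sigma J\preceq\kappa JDJ=\kappa D\preceq\kappa\Sigma$ we get $\kappa_0\le\kappa$. The average of $J\Sigma J$ over all $J$ is block diagonal and lies between $\Sigma/\kappa_0$ and $\kappa_0\Sigma$. Hence $\kappa\le\kappa_0^2$. Applying $f$ gives the inequalities in part 2.

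Now let the blocks be single equations, and take $U$, $W$ and ω from Lemma 1 and its proof. Put $u=U\zeta$ and $w=W\tilde\zeta$, where ζ and $\tilde\zeta$ are independent standard normal vectors. Let $J_{kk}$ be the sign of $u_kw_k$, with $J_{kk}=1$ when this product is zero. By (7), corresponding rows of $U$ and $W$ have equal length. Therefore

$$\frac2\pi\kappa\omega=\kappa\,\mathrm E\sum_kD_{kk}|u_k||w_k|=\mathrm E\,w'\Sigma Ju\le\big(\mathrm E\,w'\Sigma w\big)^{1/2}\big(\kappa_0\,\mathrm E\,u'\Sigma u\big)^{1/2}=\omega\sqrt{\kappa\kappa_0}.$$

So $\kappa\le\pi^2\kappa_0/4$, and hence $K\le\pi^2K^0/4$.

*A family of examples.* Let $G_+$ and $G_-$ have the same number of orthonormal columns, with $G_+'G_-=0$. Suppose that $G_+G_+'$ and $G_-G_-'$ have the same diagonal blocks. For $\mu\ge1$, set

$$\Sigma=I+(\mu^2-1)G_+G_+'+(\mu^{-2}-1)G_-G_-'.$$

If $\tilde D\preceq\Sigma\preceq c\tilde D$ with $\tilde D$ block diagonal, then

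$$\operatorname{tr}G_+'\Sigma G_+\le c\operatorname{tr}G_+'\tilde DG_+=c\operatorname{tr}G_-'\tilde DG_-\le c\operatorname{tr}G_-'\Sigma G_- .$$

This forces $c\ge\mu^4$, which is the condition number of Σ. Moreover, $\Sigma^{\pm1/2}$ differs from $\mu G_\pm G_\pm'$ by a matrix of norm at most one. With $\alpha=\max_J\|G_+'JG_-\|$, we conclude that

$$\kappa=\mu^4,\qquad\sqrt{\kappa_0}\le\alpha\mu^2+2\mu+1. \tag{11}$$

*Sharpness in part 1.* Fix $\delta>0$. For θ uniform on the unit sphere of $\mathbb R^r$, we have $\sqrt r\,\mathrm E|\theta_1|\to\sqrt{2/\pi}$ as $r\to\infty$. By the uniform law of large numbers, for large $r$ there is a finite list Θ of unit vectors such that

$$\frac{\sqrt r}{|\Theta|}\sum_{\theta\in\Theta}|a'\theta|\le\sqrt{2/\pi}+\delta\quad\text{for every unit vector }a.$$

Replace the list by all its images under signed permutations of the coordinates. The bound is preserved, and the list now has mean zero and second moment matrix $I/r$.

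Index $N=|\Theta|^2$ equations by the pairs $(\theta,\tilde\theta)$. Let the corresponding rows of $G_+$ and $G_-$ be $\sqrt{r/N}\,\theta'$ and $\sqrt{r/N}\,\tilde\theta'$. The conditions above hold, and $\alpha\le(\sqrt{2/\pi}+\delta)^2$. By (11),

$$\liminf_{\mu\to\infty}K/K^0\ge(\sqrt{2/\pi}+\delta)^{-4}.$$

The right side tends to $\pi^2/4$ as $\delta\to0$.

*Sharpness in part 2.* Let $T_1,\dots,T_r$ be anticommuting real symmetric orthogonal matrices. Such matrices exist in dimension $2^r$, and they satisfy $\|\sum_jc_jT_j\|=\|c\|$. Use $2r$ blocks, indexed by $(j,\pm)$. Let the corresponding blocks of $G_+$ and $G_-$ be $I/\sqrt{2r}$ and $\pm T_j/\sqrt{2r}$. The conditions above hold again.

Each $G_+'JG_-$ equals $\sum_jc_jT_j$ with $|c_j|\le1/r$, so $\alpha\le r^{-1/2}$. Taking $\mu=\sqrt r$ in (11) gives $K\ge r^2/4$ and $K^0\le\kappa_0\le16r$. Thus $K\ge(K^0)^2/1024$. The upper bound in part 2 forces $K^0\to\infty$ as $r\to\infty$. ∎

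### 7.6. Proof of Theorem 4

Differentiating $F^h$ gives

$$g_k(z)=\sum_{s=0}^{h-1}(\Phi_s)_{ik}F^{h-1-s}z.$$

For $h=1$ only $g_i$ is nonzero, and (3) gives $V_{or}\le V_{ls}$. The other claim in part 1 follows by taking expectations in part 2 of Theorem 2.

For part 2, use the model (10) and its pattern, with $a$ as in (9) and $p\ge h$. Then

$$g_k(z)=1_{\{k=i\}}F^{h-1}z+Ma_kF^{h-2}z.$$

Since $FCF'\preceq C$, we have $F^jCF'^j\preceq C$ for all $j\ge0$. Consequently the first term on its own has risk at most $\sigma_{ii}Np$ under either estimator.

For the second term, let $\zeta=(F^{h-2}\bar Z)'C^{-1}Z_t$, regarded as an element of $H$ that depends on $\bar Z$. Let $P_A$ project onto the regressors in a set $A$. Averaging over $\bar Z$ gives

$$\mathrm E\|P_A\zeta\|^2=\operatorname{tr}\big(C_A^{-1}[F^{h-2}CF'^{h-2}]_A\big)\le|A|.$$

Equality holds when $A$ consists of the lags $h-1,\dots,p$. Indeed, these coordinates of $F^{h-2}\bar Z$ are the first $N(p-h+2)$ coordinates of $\bar Z$, whose covariance matrix is $C_A$ by stationarity. Writing $P^{(1)}$ for the projection onto the first lag, we obtain

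$$\mathrm E\|\zeta\|^2\le Np,\qquad\mathrm E\|\zeta-P^{(1)}\zeta\|^2\ge N(p-h+1).$$

The pattern gives

$$Q(P(a\zeta))=a'\Sigma a\,\|P^{(1)}\zeta\|^2+a_S'\Sigma_{SS}a_S\,\|\zeta-P^{(1)}\zeta\|^2.$$

By Minkowski's inequality,

$$\sqrt{R_{or}}\ge M\sqrt{N(p-h+1)\,a_S'\Sigma_{SS}a_S}-\sqrt{\sigma_{ii}Np},\qquad \sqrt{R_{ls}}\le\sqrt{Np}\,\big(M\sqrt{a'\Sigma a}+\sqrt{\sigma_{ii}}\big). \tag{12}$$

The error of the direct regression is $e_{t+h-1,i}+Ma'e_{t+h-2}$. Multiplied by $Z_t$, each of its two terms is a serially uncorrelated sequence. Their covariance matrices are $\sigma_{ii}C$ and $M^2(a'\Sigma a)C$. So the upper bound in (12) also holds for $\sqrt{R_{dir}}$.

By (9), we can choose $p$ so large that $(p-h+1)\,a_S'\Sigma_{SS}a_S>(K^0-\varepsilon)\,p\,a'\Sigma a$. For large $M$, (12) then gives $R_{or}>(K^0-\varepsilon)\max(R_{ls},R_{dir})$. Filling completes the proof. ∎
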